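# Exact Sample Complexity of Inferable Signaling in Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who commits to a signaling scheme benefits from the commitment only after the receiver has learned what the signals mean. We determine how many samples an empirically best-responding receiver needs before the sender can come within $\epsilon$ of the known-commitment value. For the $n$-state flower game, Probine, Karabag and Topcu proved a lower bound of order $n/(\epsilon^2(\epsilon+1/n))$ for schemes that are near-optimal under known commitment. We find the sample complexity over all schemes, including its leading constant. It has order $n^2\log(n/\epsilon)/\epsilon^2$, and the constant changes form at $\epsilon\approx0.21$, beyond which the sender gains by using fewer signals. We then treat all games with $n$ states, $m$ actions, prior probabilities at least $\mu_0$ and inducibility gap $\gamma$. Their worst-case sample complexity has order $\min\{n,m\}\log(\min\{m,2^n\}/\epsilon)/(\mu_0\gamma\epsilon)^2$. This exceeds the Stackelberg worst case by a factor of order $\min\{n,m\}/\mu_0^2$, and one game attains both worst cases. Complete proofs are in the appendix.

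## I. Introduction

In Bayesian persuasion [9], a sender commits to a random map from states to signals, and a receiver acts on the posterior that each signal induces. An optimal scheme often leaves the receiver indifferent between actions. If the receiver must estimate posteriors from data, then small errors at these indifferences can cost the sender most of the reward.

Probine, Karabag and Topcu [13] ask how much data the sender needs to recover the known-commitment value up to $\epsilon$. Their main theorem concerns an $n$-state example, the flower game. It shows that a scheme that is $\epsilon$-optimal under known commitment needs
$$\Omega\Big(\frac{n}{\epsilon^2(\epsilon+1/n)}\Big)\tag{1}$$
samples to be $\epsilon$-optimal under inference. They also show that $O(n\log(n/\epsilon)/\epsilon^2)$ samples suffice in the Stackelberg game with the same utilities. These bounds separate the two models by a factor of order $n/\log n$ at $\epsilon=1/n$, and do not separate them at constant $\epsilon$.

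We strengthen this theorem in two ways. First, Theorem 1 determines the sample complexity of the flower game, in both models, up to a factor $1+o(1)$ as $n/\epsilon\to\infty$. It places no restriction on the scheme and improves (1) by a factor of order $(1+n\epsilon)\log(n/\epsilon)$.

Second, we show that the flower game is far from the hardest case. Theorem 2 gives the worst-case sample complexity of both models, up to universal constants, simultaneously in five parameters. With $n$ states and $n$ actions, persuasion can require $n^3$ times as many samples as Stackelberg commitment, up to a constant, even when every state has probability at least $1/n$.

### A. Related work

*1) Receivers who learn the scheme:* The model and the flower game come from [13], which is the closest work. We also borrow its shifted posteriors and its use of the binomial inequality of [7]. Sood and Best [14] study a similar frequentist receiver. They prove convergence to the known-commitment value and show that small samples can make the sender pool states. Zhang and Li [16] bound the samples that suffice for a given scheme with a given obedience margin. Our bounds optimize over the scheme and have matching converses.

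*2) Followers who learn a commitment:* Stackelberg games with finitely many observations appear in [1], [2], [10], [12]. Muthukumar and Sahai [12] move the commitment into the interior of a best-response region and obtain losses close to order $k^{-1/2}$ from $k$ samples, with geometry-dependent constants. Karabag et al. [10] prove a lower bound of order $\epsilon^{-2}$ for one fixed game.

*3) Robust commitments:* We use the inducibility gap as defined by Gan et al. [6]. Mixing a commitment with a belief that strictly induces the desired action is a known device in Stackelberg games [15], [6] and in persuasion [17], [11]. Proposition 1 applies this device with signal-dependent weights. Our main contributions are the lower bounds.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\Delta^\Omega$ for the distributions on $\Omega$, and $y(T)=\sum_{\omega\in T}y(\omega)$. Total variation distance is $\mathsf{TV}$, and $D(t\|q)$ is the KL divergence between Bernoulli distributions with means $t$ and $q$. Logarithms are natural.

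**Bayesian persuasion.** A game $G=(\Omega,A,u_S,u_R,\mu)$ has finite state and action sets, sender and receiver utilities, and a prior. At belief $y$, the receiver takes an action $a(y)$ maximizing $\langle y,u_R(:,a)\rangle$, with ties resolved for the sender. We identify a scheme $\pi$ with its signal probabilities and posteriors $(p_s,y_s)_{s\in S}$. A finite family arises from a scheme exactly when $\sum_sp_sy_s=\mu$ [9]. If $\sum_sp_sy_s\le\mu$ coordinatewise, one *residual signal* completes the family to a scheme. The known-commitment reward is
$$BPR(\pi)=\sum_sp_s\langle y_s,u_S(:,a(y_s))\rangle .$$

**Stackelberg games.** In the Stackelberg version of $G$, the leader commits to any $x\in\Delta^\Omega$ and the follower has utility $u_R$. The leader's known-commitment reward is $SR(x)=\langle x,u_S(:,a(x))\rangle$.

**Probability tools.** Besides textbook moment and concentration inequalities [3], we use two results.

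- **(P1)** If $X\sim\mathsf{Bin}(h,q)$ and $1/h<q<1$, then $\mathbb P[X\ge hq]>1/4$ [7].
- **(P2)** A multinomial vector $X$ is negatively associated [8]. In particular, $\mathbb P[X_j\ge t_j\ \forall j\in T]\le\prod_{j\in T}\mathbb P[X_j\ge t_j]$.

## III. Setting and Problem Statement

We use the inference model of [13]. The receiver starts with one sample from each posterior and sees one state-signal pair per round. At round $k$, the estimate for a signal with probability $p$ and posterior $y$ therefore has the law
$$H\sim1+\mathsf{Bin}(k-1,p),\qquad H\hat y\mid H\sim\mathsf{Multi}(H,y).\tag{2}$$
The receiver plays $a(\hat y)$. The sender's reward conditional on this signal, and the total reward, are
$$R_k(p,y)=\mathbb E\langle y,u_S(:,a(\hat y))\rangle,\qquad IR_k(\pi)=\sum_sp_sR_k(p_s,y_s).$$
A Stackelberg follower with $k$ samples gives the leader $R_k(1,x)$.

Let $K(G,\epsilon)$ be the least $k$ for which some scheme has $IR_k(\pi)\ge\max_{\pi'}BPR(\pi')-\epsilon$. Let $K_{\mathsf{Stck}}(G,\epsilon)$ be the least $k$ for which some $x$ has $R_k(1,x)\ge\max_{x'}SR(x')-\epsilon$.

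**Problem 1.** What are $K$ and $K_{\mathsf{Stck}}$ for the flower game?

A general bound must exclude actions that are optimal only on very thin sets. A belief $y$ has *margin* $\zeta$ for $a$ if $\langle y,u_R(:,a)-u_R(:,a')\rangle\ge\zeta$ for all $a'\ne a$. For $\mu_0,\gamma\in(0,1]$, let $\mathcal G(n,m,\mu_0,\gamma)$ contain the games such that:

1. there are at most $n$ states and $m$ actions, and utilities lie in $[0,1]$;
2. every state has prior probability at least $\mu_0$;
3. every action $a$ has a belief $z_a$ with margin $\gamma$, i.e., the inducibility gap is at least $\gamma$.

**Problem 2.** How large can $K$ and $K_{\mathsf{Stck}}$ be on $\mathcal G(n,m,\mu_0,\gamma)$?

We abbreviate $\sigma=\min\{n,m\}$ and $M=\min\{m,2^n\}$.

## IV. Upper Bounds for General Games

The sender can protect a signal against estimation error by spending prior mass to increase its margin.

**Proposition 1.** For $G\in\mathcal G(n,m,\mu_0,\gamma)$ and $\epsilon\in(0,1)$,
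$$K(G,\epsilon)\le\Big\lceil\frac{72\,\sigma\log(3M/\epsilon)}{(\mu_0\gamma\epsilon)^2}\Big\rceil,\qquad K_{\mathsf{Stck}}(G,\epsilon)\le\Big\lceil\frac{16\log(2M/\epsilon)}{(\gamma\epsilon)^2}\Big\rceil .$$

*Proof sketch:* Shrinking an optimal scheme by $1-\epsilon/3$ frees mass at least $\mu_0\epsilon/3$ in every state. We use this mass to move each posterior toward the corresponding $z_a$. Dividing it among signals in proportion to $\sqrt{p_s}$ gives all of them the same error exponent, up to a constant. $\square$

Section VI shows that every factor in these bounds is necessary.

## V. Sample Complexity of the Flower Game

### A. The game

**Definition 1** (Flower game [13]). Let $n\ge3$ and $\tau=1/(2(n-1))$. The game $G_n$ has states $[n]$, a uniform prior, actions $a_i$ for $i\in[n]$, and actions $a_{(ij)}$ for $i\neq j$. At belief $y$, action $a_i$ gives both players $y(i)$. Action $a_{(ij)}$ gives the receiver $y(i)+\tau-y(j)$ and gives the sender $0$.

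Let $F=\{y:y(j)\ge\tau\text{ for all }j\}$. Outside $F$, some $a_{(ij)}$ strictly beats every $a_l$, so the sender earns nothing. If $y(i)>y(j)>\tau$ for all $j\neq i$, then $a_i$ is the unique best response.

Let $y^{i,\delta}$ put mass $\frac12-\delta$ on state $i$ and $(1+2\delta)\tau$ on each other state. Beliefs in $F$ have all coordinates at most $1/2$. The beliefs $y^{i,0}$ induce $a_i$ and average to the prior. Hence the known-commitment value is $1/2$ in both models.

### B. Matching upper and lower bounds

Write $N=n-\frac32$ and $L=\log(n/\epsilon)$, and define
$$\phi(\delta)=\delta-\tfrac12\log(1+2\delta),\qquad \rho(\epsilon,\delta)=1+\frac{(\epsilon-\delta)(\frac12+\delta)}{(\frac12-\delta)^2},$$
$$\Phi(\epsilon)=\max_{0\le\delta\le\epsilon}\rho(\epsilon,\delta)\phi(\delta).$$
The function $\phi$ is increasing and convex on $[0,\infty)$, and $\phi(\delta)\sim\delta^2$ as $\delta\to0$. The function $\Phi$ is positive and continuous on $(0,\frac12)$.

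**Theorem 1.** Fix $\bar\epsilon<1/2$. Uniformly over $n\ge3$ and $0<\epsilon\le\bar\epsilon$, as $n/\epsilon\to\infty$,
$$K(G_n,\epsilon)=(1+o(1))\frac{n(n-\frac32)\log(n/\epsilon)}{\Phi(\epsilon)},$$
$$K_{\mathsf{Stck}}(G_n,\epsilon)=(1+o(1))\frac{(n-\frac32)\log(n/\epsilon)}{\phi(\epsilon)}.$$

The theorem covers fixed $n$ with $\epsilon\to0$, fixed $\epsilon$ with $n\to\infty$, and all regimes in between.

*Proof roadmap:* The proof of (1) compares each posterior with a single alternative through Pinsker's inequality, which detects only failures of constant probability. We instead bound from below the small probability that one coordinate of the estimate falls under $\tau$, using Cramér's exponential tilting.

**Lemma 1.** Let $0<t\le\frac12$, $h\ge1$ and $X\sim\mathsf{Bin}(h,q')$.

(a) If $q'\le t$, then $\mathbb P[X<th]\ge\frac14$.

(b) If $q'\le q$ and $t\le q\le1-t$, then $\mathbb P[X<th]\ge\frac18e^{-z-4\sqrt z}$, where $z=hD(t\|q)$.

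Negative association lets these failures accumulate over a constant fraction of the coordinates.

**Lemma 2.** Fix $\eta\in(0,\frac14]$, and let $L$ be sufficiently large in terms of $\eta$. Let $0\le\delta\le\min\{\frac12,\eta N/4\}$. Suppose that at least $\eta^2n$ coordinates of $y$ are at most $(1+2\delta)\tau$, and that $kp\,\phi(\delta)\le(1-\eta)NL$. Then, under (2),
$$\mathbb P[\hat y\notin F]\ge(1-\eta/2)\big(1-\exp(-\eta^2\epsilon e^{\eta L/4})\big).\tag{3}$$

It remains to limit the probability $p$ of a useful signal. For small $\epsilon$, the prior forces $p\le(1+o(1))/n$. For constant $\epsilon$, the sender may mix signals of different qualities and give up on some entirely. A convexity argument reduces all such mixtures to one quality $\delta$ and one residual signal, which gives the maximum defining $\Phi$.

### C. Comparison with the Stackelberg game

By Theorem 1, $K/K_{\mathsf{Stck}}\sim n\,\phi(\epsilon)/\Phi(\epsilon)$. This ratio has two regimes.

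**Fact 1.** The equation $\big(\frac{1-2\delta}{1+2\delta}\big)^2=\phi(\delta)/\delta$ has a unique root $\epsilon_c\approx0.21$ in $(0,\frac12)$. We have $\Phi(\epsilon)=\phi(\epsilon)$ for $\epsilon\le\epsilon_c$, and $\Phi(\epsilon)>\phi(\epsilon)$ for $\epsilon>\epsilon_c$.

For $\epsilon\le\epsilon_c$, persuasion thus needs asymptotically exactly $n$ times as many samples. For fixed $\epsilon>\epsilon_c$, the schemes that attain the bound use only about $cn$ signals, with $c<1$. Each of these signals is seen more often, and a residual signal of constant probability absorbs the unused mass. This gives a theoretical counterpart to the reduction in signals observed numerically in [13].

## VI. Worst-Case Sample Complexity

### A. A game in which margin is scarce

In the next game, the receiver audits the sender unless a block of $d$ states looks uniform. The tolerated deviation grows only with the probability of one rare state, which all signals must share.

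Assume $n\ge256$, $m\ge8$, $\mu_0\le1/n$ and $\gamma\le1/128$. Let $d$ be the largest even integer not exceeding $\min\{n/128,\log_2m-1\}$, and set
$$\ell=\lfloor\sigma/8\rfloor,\qquad\lambda=2\mu_0,\qquad\Gamma=64\gamma,\qquad V=\tfrac12-\lambda .$$
Then $d\ge\max\{2,(\log M)/256\}$, $\ell\ge\sigma/16$, $\lambda\le1/128$ and $\Gamma\le1/2$.

**Definition 2** (Audit game). The states of $G^\star$ are a state $0$ and disjoint blocks $I,J,Z$ of sizes $\ell,d,64d$. The prior gives these four parts masses $\mu_0,\frac14-\mu_0,\frac14,\frac12$, and is uniform within each block.

The actions are $a_i$ for $i\in I$, and the *audits* $b_*$ and $b_T$ for $T\subseteq J$. Each audit $b$ has a set $Z_b\subseteq Z$, chosen so that $|Z_b\setminus Z_{b'}|\ge8d$ whenever $b\ne b'$. The receiver's expected utility at belief $y$ is $(2+U(y,a))/4$, where
$$\begin{aligned}U(y,a_i)&=-y(I\setminus\{i\}),\\ U(y,b_*)&=\tfrac18\big(\tfrac12-y(J)\big)+y(Z_{b_*}),\\ U(y,b_T)&=y(T)-\tfrac{|T|}{d}\,y(J)-\Gamma\,(y(0)-\lambda)+y(Z_{b_T}).\end{aligned}$$
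The sender gets $1$ if the receiver plays $a_i$ in state $i$, and $0$ otherwise.

The block $Z$ gives every audit a belief with constant margin. Below, $y_J$ is $y$ conditioned on $J$, and $\mathsf u$ is the uniform distribution on $J$.

**Lemma 3.** The sets $Z_b$ exist, and $G^\star\in\mathcal G(n,m,\mu_0,\gamma)$. If $a(y)$ is not an audit, then
$$y(J)\ge\tfrac12,\qquad y(0)\ge\lambda,\qquad\mathsf{TV}(y_J,\mathsf u)\le2\Gamma\,(y(0)-\lambda).\tag{4}$$
The known-commitment values are $V/2$ for the sender and $V$ for the leader.

### B. Matching lower bounds

**Theorem 2.** There is a universal $\epsilon_0>0$ such that, for $n\ge256$, $m\ge8$, $\mu_0\le1/n$, $\gamma\le1/128$ and $0<\epsilon\le\epsilon_0$,
$$\max_{G\in\mathcal G(n,m,\mu_0,\gamma)}K(G,\epsilon)=\Theta\Big(\frac{\sigma\log(M/\epsilon)}{\mu_0^2\gamma^2\epsilon^2}\Big),$$
$$\max_{G\in\mathcal G(n,m,\mu_0,\gamma)}K_{\mathsf{Stck}}(G,\epsilon)=\Theta\Big(\frac{\log(M/\epsilon)}{\gamma^2\epsilon^2}\Big).$$
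The implied constants are universal, and $G^\star$ attains both orders.

*Proof roadmap:* Let $f(p,y)$ be the probability under (2) that the receiver audits. We first find, in any successful scheme, a signal that is infrequent, is rarely audited, and has almost no spare mass on state $0$.

**Lemma 4.** Let $\epsilon\le10^{-3}$.

(a) If $IR_k(\pi)\ge V/2-\epsilon$, then some signal has $p_s\le1/\ell$, $y_s(0)\le\lambda+64\lambda\epsilon$ and $f(p_s,y_s)\le192\epsilon$.

(b) If $R_k(1,x)\ge V-\epsilon$, then $x(0)\le\lambda+\epsilon$ and $f(1,x)\le3\epsilon$.

The samples of this signal must look nearly uniform on $J$. The next bound has the familiar rate for learning a distribution in total variation [4]. We prove the version we need, in which the sender may choose any sampling distribution.

**Lemma 5.** There is a universal $c_0>0$ with the following property. Let $\hat z$ be the empirical distribution of $h\ge1$ independent samples from any $z\in\Delta^J$. If $0<x\le\frac14$ and $\mathbb P[\mathsf{TV}(\hat z,\mathsf u)>x]\le\beta\le c_0$, then $hx^2\ge c_0(d+\log(1/\beta))$.

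Conditioning on the block counts transfers this bound to the game.

**Lemma 6.** There is a universal $c_1>0$ such that, for $\xi,\beta\in(0,c_1]$, the conditions $y(0)\le\lambda+\xi$ and $f(p,y)\le\beta$ imply
$$kp\ge c_1\frac{d+\log(1/\beta)}{\Gamma^2\xi^2}.$$

### C. Comparison with Stackelberg games

Theorem 2 shows that the two worst cases differ by a factor $\Theta(\sigma/\mu_0^2)$. The factor $\sigma$ comes from splitting samples among signals, as in the flower game. The factor $\mu_0^{-2}$ has a different source. At cost $\epsilon$, a leader can raise the probability of state $0$ by order $\epsilon$, while the prior limits the sender to order $\mu_0\epsilon$.

For example, take $m=n^2$ and $\mu_0=1/n$, as in the flower game, and a constant $\gamma$. Then $G^\star$ needs $\Theta(n^3\log(n/\epsilon)/\epsilon^2)$ samples under persuasion and $\Theta(\log(n/\epsilon)/\epsilon^2)$ under Stackelberg commitment.

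## VII. Conclusion

We determined the sample complexity of the flower game with its leading constant, and the worst-case sample complexity of games with an inducibility gap up to universal constants. The results identify two costs that persuasion adds to commitment: signals share the samples, and they share the prior mass that creates margins. The lower bounds concern the empirical receiver (2), and other learning rules may have different rates.

## References

[1] B. An, D. Kempe, C. Kiekintveld, E. Shieh, S. Singh, M. Tambe, Y. Vorobeychik. Security games with limited surveillance. *AAAI*, 2012.

[2] A. Blum, N. Haghtalab, A. Procaccia. Lazy defenders are almost optimal against diligent attackers. *AAAI*, 2014.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] C. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

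[5] B. Efron, C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

[6] J. Gan, M. Han, J. Wu, H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990, 2023.

[7] S. Greenberg, M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 86:91–98, 2014.

[8] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11(1):286–295, 1983.

[9] E. Kamenica, M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

[10] M. O. Karabag, S. Smith, N. Mehr, D. Fridovich-Keil, U. Topcu. When should a leader act suboptimally? The role of inferability in repeated Stackelberg games. arXiv:2310.00468, 2023.

[11] T. Lin, Y. Chen. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.

[12] V. Muthukumar, A. Sahai. Robust commitments and partial reputation. arXiv:1905.11555, 2019.

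[13] C. Probine, M. O. Karabag, U. Topcu. Designing inferable signaling schemes for Bayesian persuasion. arXiv:2510.01434, 2025.

[14] A. Sood, J. Best. Frequentist persuasion. arXiv:2510.25066, 2025.

[15] J. Wu, W. Shen, F. Fang, H. Xu. Inverse game theory for Stackelberg games: the blessing of bounded rationality. arXiv:2210.01380, 2022.

[16] S. Zhang, X. Li. Certified learning and equilibrium implementation under opaque partial commitment. arXiv:2608.20766, 2026.

[17] Y. Zu, K. Iyer, H. Xu. Learning to persuade on the fly: Robustness against ignorance. *ACM EC*, 2021.

## Appendix: Expanded Proofs

### Proof of Proposition 1

Suppose $y$ has margin $\zeta\in(0,1]$ for $a$, and condition on $H=h$. Hoeffding's inequality and a union bound over actions give $\mathbb P[a(\hat y)\ne a]\le me^{-h\zeta^2/2}$. An error also forces $\|\hat y-y\|_1\ge\zeta$, so $\hat y(T)-y(T)\ge\zeta/2$ for some $T\subseteq\Omega$. This gives the same bound with $2^n$ in place of $m$.

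For $0\le c\le1$, we have $\mathbb Ee^{-cH}\le(1-p+pe^{-c})^k\le e^{-kpc/2}$. Thus, under (2),
$$\mathbb P[a(\hat y)\ne a]\le Me^{-kp\zeta^2/4}.\tag{5}$$

Some known-commitment-optimal scheme has at most $m$ signals [9]. With its posteriors fixed, its weights solve a linear program with at most $n$ equality constraints. A basic solution gives an optimal scheme $(p_s,y_s)$ with at most $\sigma$ signals.

Set $\theta=\epsilon/3$ and $c_s=\theta\mu_0\sqrt{p_s/\sigma}$. By Cauchy–Schwarz, $\sum_sc_s\le\theta\mu_0$. Discard the signals with $c_s>p_s$, whose total probability is at most $\theta$. For the others, define a probability $p'_s$ and a posterior $y_s'$ by
$$p_s'y_s'=(1-\theta)p_sy_s+c_sz_{a(y_s)}.$$
These vectors sum to at most $\mu$, so a residual signal completes the scheme.

We have $p'_s\le2p_s$, and $y'_s$ has margin $\zeta_s=\gamma c_s/p_s'$ for $a(y_s)$. Therefore $p'_s\zeta_s^2\ge(\gamma\theta\mu_0)^2/(2\sigma)$. At the stated $k$, (5) bounds each error probability by $\theta$. The reward is then at least
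$$(1-\theta)(\max BPR-\theta)-\theta\ge\max BPR-\epsilon .$$

For the leader, let $x^*$ be optimal and use $(1-\epsilon/2)x^*+(\epsilon/2)z_{a(x^*)}$. Mixing costs at most $\epsilon/2$ and gives margin $\gamma\epsilon/2$. By (5), errors cost at most another $\epsilon/2$. $\blacksquare$

### Proof of Lemma 1

(a) For $h=1$, the probability is $1-q'\ge\frac12$. For $h\ge2$ and $0<q'<t$, applying (P1) to $h-X$ gives $\mathbb P[X<th]\ge\mathbb P[X\le hq']>\frac14$. Continuity in $q'$ covers the endpoints.

(b) By monotonicity, assume $q'=q$. Let $\theta=\log\frac{q(1-t)}{t(1-q)}\ge0$ and $\Lambda(u)=\log(1-t+te^u)$. On $[0,\theta]$, we have $\Lambda'\in[t,1-t]$, so $\Lambda''=\Lambda'(1-\Lambda')\ge t(1-t)$. Hence
$$D(t\|q)=\Lambda(\theta)-\theta t\ge\theta^2t(1-t)/2 .$$
By (a) and Chebyshev's inequality, the event $th-\sqrt{8ht(1-t)}\le X<th$ has probability at least $\frac18$ under $\mathsf{Bin}(h,t)$. On this event, the likelihood ratio of $\mathsf{Bin}(h,q)$ to $\mathsf{Bin}(h,t)$ is $e^{-z+\theta(X-th)}\ge e^{-z-4\sqrt z}$. $\blacksquare$

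### Proof of Lemma 2

The derivative of $\delta\mapsto D(\tau\|(1+2\delta)\tau)$ is $\phi'(\delta)/(N-\delta)$. Integrating gives, for $0\le\delta\le\frac12$,
$$\frac{\phi(\delta)}{N}\le D(\tau\|(1+2\delta)\tau)\le\frac{\phi(\delta)}{N-\delta}.\tag{6}$$

If $\delta=0$, the hypotheses also hold for a small positive $\delta$, so assume $\delta>0$. Put $B=(1-\eta)NL/\phi(\delta)\ge(1-\eta)L$. The variable $H$ has mean at most $B+1$ and variance at most $B$. For large $L$, Chebyshev's inequality gives $H\le(1+\eta/4)B$ with probability at least $1-\eta/2$.

Condition on such a value $H=h$. By (6),
$$hD(\tau\|(1+2\delta)\tau)\le\frac{(1+\eta/4)(1-\eta)}{1-\eta/4}L\le(1-\eta/2)L .$$
Lemma 1(b) applies because $(1+2\delta)\tau\le\frac12$. Each of the small coordinates of $y$ is therefore estimated below $\tau$ with probability at least
$$\tfrac18e^{-(1-\eta/2)L-4\sqrt L}\ge e^{-(1-\eta/4)L}=\frac\epsilon ne^{\eta L/4},$$
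for large $L$. By (P2), $\mathbb P[\hat y\in F\mid H=h]\le\exp(-\eta^2\epsilon e^{\eta L/4})$, which proves (3). $\blacksquare$

### Proof of Fact 1

On $(0,\frac12)$, the left side of the equation decreases strictly from $1$ to $0$. The right side increases from $0$, by convexity. So the root is unique.

Let $\chi(\delta)=\phi(\delta)(\frac12+\delta)/(\frac12-\delta)^2$. Since $\phi'(\delta)=\delta/(\frac12+\delta)$, we have $\chi(\delta)\le\phi'(\delta)$ exactly when $\delta\le\epsilon_c$. Also,
$$\rho(\epsilon,\delta)\phi(\delta)=\phi(\delta)+(\epsilon-\delta)\chi(\delta).$$
If $\epsilon\le\epsilon_c$, convexity bounds this by $\phi(\epsilon)$, with equality at $\delta=\epsilon$. If $\epsilon>\epsilon_c$, its derivative at $\delta=\epsilon$ is $\phi'(\epsilon)-\chi(\epsilon)<0$, so $\Phi(\epsilon)>\phi(\epsilon)$. $\blacksquare$

### Proof of Theorem 1

By passing to subsequences, it suffices to treat sequences $(n,\epsilon)$ with $L\to\infty$ of two kinds.

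- **Case A:** $\epsilon\to0$. Here $\Phi(\epsilon)=\phi(\epsilon)$ eventually, by Fact 1.
- **Case B:** $\epsilon\to\epsilon_*\in(0,\frac12)$. Here $n\to\infty$.

Fix a small $\eta>0$. Limits along the sequence are taken before $\eta\to0$.

**Step 1: samples that suffice for one signal.** Let $0<\delta\le\epsilon$, $q=(1+2\delta)\tau$ and $y=y^{i,\delta}$. We claim that
$$kp\,\phi(\delta)\ge(1+\eta)NL\quad\Longrightarrow\quad\mathbb P[a(\hat y)\ne a_i]=o(\epsilon).\tag{7}$$

Let $h_0=(1+\eta/2)NL/\phi(\delta)$. In both cases, $h_0/L\to\infty$. Since $\mathbb EH\ge kp$ and $e^{-L}\le\epsilon$, the multiplicative Chernoff bound gives $\mathbb P[H<h_0]=o(\epsilon)$.

Condition on $H=h\ge h_0$. By the Chernoff bound and (6), some $j\ne i$ has $\hat y(j)\le\tau$ with probability at most $ne^{-(1+\eta/2)L}=o(\epsilon)$. In both cases, $\frac12-\delta-q$ is eventually at least a constant $c>0$. By Hoeffding's inequality, some $j\ne i$ has $\hat y(j)\ge\hat y(i)$ with probability at most $ne^{-c^2h/2}=o(\epsilon)$. Outside these events, $a_i$ is the unique best response. This proves (7).

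**Step 2: upper bounds.** Let $\delta=(1-\eta)\epsilon$. The leader plays $y^{1,\delta}$. In Case A, the sender induces each $y^{i,\delta}$ with probability $1/n$. Under the condition in (7), either reward is at least $\frac12-\delta-o(\epsilon)\ge\frac12-\epsilon$. Letting $\eta\to0$ proves the Stackelberg upper bound in both cases and the persuasion upper bound in Case A.

For persuasion in Case B, fix $\delta\in(0,\epsilon_*)$ and $\alpha$ with $\frac{1/2-\epsilon_*}{1/2-\delta}<\alpha<1$. Let
$$r=\Big\lceil\frac{n\alpha(\frac12-\delta)}{1-\alpha nq}\Big\rceil .$$
Since $nq\to\frac12+\delta$ and $\alpha<1$, eventually $1\le r\le n$. Induce $y^{i,\delta}$ with probability $p=\alpha/r$ for each $i\le r$. This uses mass at most $p(\frac12-\delta)+\alpha q\le1/n$ of each state, so a residual signal completes the scheme.

Under the condition in (7), the reward is at least $\alpha(\frac12-\delta)-o(1)\ge\frac12-\epsilon$. Moreover,
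$$np\to\frac{1-\alpha(\frac12+\delta)}{\frac12-\delta}.$$
This limit tends to $\rho(\epsilon_*,\delta)$ as $\alpha$ decreases to its lower endpoint. Optimizing over $\delta$ and letting $\eta\to0$ gives $\limsup K/(nNL)\le1/\Phi(\epsilon_*)$.

**Step 3: lower bounds in Case A.** For a pair $(p,y)$, write $v=\max_jy(j)$ and $g=\mathbb P[\hat y\in F]$. Then $R_k(p,y)\le vg$.

If $y\in F$, then $v\le\frac12$. If $y\notin F$, Lemma 1(a) gives $g\le\frac34$. Markov's inequality gives $g\le2(1-v)$, because an estimate in $F$ has mass at least $\frac12$ off any one state. Thus, for $y\notin F$,
$$R_k(p,y)\le\min\{\tfrac34v,\,2v(1-v)\}\le\tfrac{15}{32}.\tag{8}$$

Suppose $R_k(p,y)\ge\frac12-\epsilon$ with $\epsilon<1/32$. Then $y\in F$, $v\ge\frac12-\epsilon$ and $1-g\le2\epsilon$. Let $y(i)=v$. The $n-1$ numbers $y(j)-\tau$ with $j\ne i$ are nonnegative and have average at most $2\epsilon\tau$. So at least $(n-1)\eta/(1+\eta)\ge\eta^2n$ of them are at most $2\delta\tau$, where $\delta=(1+\eta)\epsilon$.

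The right side of (3), divided by $\epsilon$, tends to infinity. Since $1-g\le2\epsilon$, Lemma 2 eventually forces
$$kp\,\phi((1+\eta)\epsilon)>(1-\eta)NL.\tag{9}$$
Taking $p=1$ and $\eta\to0$ proves the Stackelberg bound.

Now let $IR_k(\pi)\ge\frac12-\epsilon$. Some signal $(p,y)$ has $R_k(p,y)\ge\frac12-\epsilon$, so it satisfies (9). By (8), signals with posteriors outside $F$ have total probability at most $32\epsilon$. The prior constraint at the most likely state of $y$ gives
$$1/n\ge p(v-\tau)+(1-32\epsilon)\tau .$$
Since $1-n\tau=\frac12-\tau\ge\frac14$, we get $np\le1+O(\epsilon)$. Together with (9), this proves the persuasion bound.

**Step 4: one signal in Case B.** For a signal $s$, define $v_s$ and $g_s$ as in Step 3. Let $j_0=\lceil\eta^2n\rceil$. Multiply the $j_0$-th smallest coordinate of $y_s$ by $n-1$, and let $t_s$ be the minimum of this product and $1$.

Fewer than $\eta^2n$ coordinates of $y_s$ lie strictly below $t_s/(n-1)$. Apart from a largest coordinate, at least $n-j_0$ coordinates are at least $t_s/(n-1)$. Hence
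$$v_s\le1-t_s+\eta.\tag{10}$$

Let $\psi(t)=\phi(\max\{t-\frac12,0\})$, which is convex and vanishes at $0$. Call $s$ *live* if $v_s>\eta$ and $g_s>\eta$. Any other signal has conditional reward at most $\eta$.

A live signal has $t_s<1$ by (10), so $j_0$ of its coordinates are at most $2t_s\tau$. In Case B, the right side of (3) tends to $1-\eta/2$. Thus, for large $n$, Lemma 2 shows that every live signal satisfies
$$kp_s\psi(t_s)>(1-\eta)NL.\tag{11}$$

A leader strategy with reward at least $\frac12-\epsilon$, viewed as a signal with $p_s=1$, is live for small $\eta$. By (10), it has $t_s\le\frac12+\epsilon+\eta$. So $k\phi(\epsilon+\eta)\ge(1-\eta)NL$, which proves the Stackelberg bound.

**Step 5: persuasion in Case B.** Fix $\kappa>0$. Suppose that, along a subsequence, there are schemes with $IR_k(\pi)\ge\frac12-\epsilon$ and $k\le\kappa nNL$. We must show that $1/\kappa\le\Phi(\epsilon_*)$.

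Put $w=\sum_sp_st_s\in[0,1]$, and let $i_s$ be a most likely state under $y_s$. Call a state $i$ *exceptional* if the signals with $y_s(i)<t_s/(n-1)$ have total probability above $\eta$. These probabilities sum over $i$ to at most $\eta^2n$, so at most $\eta n$ states are exceptional. By the prior constraint, the sum of $p_sv_s$ over signals with exceptional $i_s$ is at most $\eta$.

If $i_s$ is not exceptional, the prior constraint at $i_s$ gives
$$\frac1n\ge p_sv_s+\frac{w-\eta-p_s}{n-1},\qquad\text{so}\qquad np_s\Big(v_s-\frac1{n-1}\Big)\le1-w+2\eta .$$
If $s$ is also live, (11) gives $1/(np_s)\le\kappa\psi(t_s)/(1-\eta)$. For large $n$, it follows that
$$v_s\le\kappa(1-w)\psi(t_s)+O(\eta),$$
where the constant depends only on $\kappa$. Combining this with (10) and the bounds on the remaining signals yields
$$\tfrac12-\epsilon\le\sum_sp_s\min\{1-t_s,\ \kappa(1-w)\psi(t_s)\}+O(\eta).$$

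By the intermediate value theorem, some $t\in[\frac12,1]$ satisfies
$$1-t=\kappa(1-w)\psi(t).\tag{12}$$
The minimum above is at most $1-t$ when $t_s\ge t$. By convexity, it is at most $(1-t)t_s/t$ when $t_s\le t$. It is therefore always at most $(1-t)\min\{1,t_s/t\}$, and averaging gives
$$\tfrac12-\epsilon\le(1-t)\min\{1,w/t\}+O(\eta).$$

Let $n\to\infty$ and then $\eta\to0$. By compactness, some $(w,t)\in[0,1]\times[\frac12,1]$ satisfies (12) and $\frac12-\epsilon_*\le(1-t)\min\{1,w/t\}$. Thus $\delta=t-\frac12$ lies in $[0,\epsilon_*]$, and $w\ge(\frac12-\epsilon_*)t/(1-t)$. Substituting into (12),
$$\frac1\kappa=\frac{1-w}{1-t}\,\phi(\delta)\le\frac{1-t-(\frac12-\epsilon_*)t}{(1-t)^2}\,\phi(\delta)=\rho(\epsilon_*,\delta)\phi(\delta)\le\Phi(\epsilon_*).\qquad\blacksquare$$

### Proof of Lemma 3

Choose the $Z_b$ as independent uniformly random subsets of $Z$. For $b\ne b'$, the size $|Z_b\setminus Z_{b'}|$ has law $\mathsf{Bin}(64d,\frac14)$. By Hoeffding's inequality, it is below $8d$ with probability at most $e^{-2d}$. There are at most $2\cdot4^d$ ordered pairs, and $2\cdot4^de^{-2d}<1$ for $d\ge2$. So suitable sets exist.

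The game has $1+\ell+65d\le n$ states and $\ell+2^d+1\le m$ actions. Each state other than $0$ has prior probability at least $1/n\ge\mu_0$. Since $U$ is affine in $y$ with values in $[-2,2]$, it defines utilities in $[0,1]$.

For the inducibility gap, we need margins in $U$ of at least $4\gamma=\Gamma/16\le1/32$.

- For $a_i$, put mass $\frac18$ on each of $0$ and $i$, and spread $\frac34$ uniformly on $J$. Then $a_i$ has value $0$, each other $a_j$ has $-\frac18$, and $b_*$ has $-\frac1{32}$. Each $b_T$ has $-\Gamma(\frac18-\lambda)\le-\Gamma/16$.
- For an audit $b$, take the uniform belief on $Z_b$. Then $b$ has value at least $1$, every other audit has at most $\frac78+\frac1{16}$, and each $a_i$ has $0$.

Since $U(y,a_i)\le0$, the receiver can choose $a_i$ only if every audit has $U\le0$. The audit $b_*$ then gives $y(J)\ge\frac12$, and $b_\emptyset$ gives $y(0)\ge\lambda$. Maximizing over $T$ gives $y(J)\mathsf{TV}(y_J,\mathsf u)\le\Gamma(y(0)-\lambda)$. This proves (4).

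By (4), the leader earns at most $V$. The sender earns at most $\mu(I)=V/2$. Let $y^i$ put $V$ on $i$, $\lambda$ on $0$, and $\frac12$ uniformly on $J$. Then $a(y^i)=a_i$, so the leader attains $V$. The sender attains $V/2$ by inducing each $y^i$ with probability $1/(2\ell)$ and sending a residual signal on $Z$. $\blacksquare$

### Proof of Lemma 4

Call $(p,y)$ *reliable* if $f(p,y)<\frac14$. By (4) and Lemma 1(a), a reliable pair has $y(0)\ge\lambda$ and $y(J)\ge\frac12$, so $y(I)\le V$. Every pair satisfies
$$R_k(p,y)\le(1-f(p,y))\max_{i\in I}y(i)\le(1-f(p,y))\,y(I).\tag{13}$$

(a) Write $R_s$ and $f_s$ for the values at $(p_s,y_s)$. Since $\sum_sp_sy_s(I)=V/2$, (13) gives $\sum_sp_sy_s(I)f_s\le\epsilon$. Unreliable signals therefore carry mass at most $4\epsilon$ on $I$, and earn at most $4\epsilon$.

Let $S'$ be the set of reliable signals and $P$ its total probability. The prior constraint at state $0$ gives $\sum_{S'}p_sy_s(0)/\lambda\le\frac12$, so $P\le\frac12$. Also,
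$$VP\ge\sum_{s\in S'}p_sR_s\ge V/2-5\epsilon ,$$
so $P\ge\frac12-11\epsilon\ge\frac14$. Consequently,
$$\sum_{s\in S'}p_s\Big[(V-R_s)+\Big(\frac{y_s(0)}\lambda-1\Big)\Big]\le5\epsilon+11\epsilon .$$
Both terms in the bracket are nonnegative, so both are at most $64\epsilon$ for some $s\in S'$.

For this signal, (13) gives $f_s\le64\epsilon/V\le192\epsilon$. It also gives $y_s(i)\ge V-64\epsilon\ge\frac14$ for some $i\in I$. Hence $p_s\le4\mu(i)\le1/\ell$.

(b) By (4) and Markov's inequality, $1-f(1,x)\le2x(J)\le2(1-x(I))$. If $(1,x)$ were unreliable, (13) and the calculation in (8) would give $R_k(1,x)\le\frac{15}{32}<V-\epsilon$.

So $(1,x)$ is reliable, and $V-\epsilon\le x(I)\le V$. Now (13) gives $f(1,x)\le\epsilon/V\le3\epsilon$. Finally, $x(0)\le1-x(J)-x(I)\le\lambda+\epsilon$. $\blacksquare$

### Proof of Lemma 5

Let $W=\mathsf{TV}(\hat z,\mathsf u)$. We prove the two terms separately.

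**The term $\log(1/\beta)$.** Choose $T\subset J$ with $|T|=d/2$ and $z(T)\le\frac12$. If $\hat z(T)<\frac12-x$, then $W>x$. Apply Lemma 1(b) with $t=\frac12-x$ and $q=\frac12$. Using $D(\frac12-x\|\frac12)\le4x^2$ and $4\sqrt r\le r+4$, we obtain
$$\beta\ge\tfrac18e^{-4-8hx^2}.$$
For small $c_0$, this gives $hx^2\ge\frac1{16}\log(1/\beta)$.

**The term $d$.** We have $h>d/2$, since otherwise $W\ge\frac12$ always. We claim that
$$\mathbb EW\ge\tfrac1{107}\sqrt{d/h}.\tag{14}$$
Jensen's inequality gives $\mathbb EW\ge\mathsf{TV}(z,\mathsf u)$, which proves (14) if $\mathsf{TV}(z,\mathsf u)>\frac18$.

Otherwise, at most $d/4$ coordinates of $z$ are below $1/(2d)$, and at most one exceeds $\frac12$. So at least $d/4$ coordinates lie in $[\frac1{2d},\frac12]$. The count $X$ of such a coordinate has variance $\nu^2\ge h/(4d)\ge\frac18$. Its fourth central moment is at most $3\nu^4+\nu^2\le11\nu^4$, so Hölder's inequality gives $\mathbb E|X-\mathbb EX|\ge\nu/\sqrt{11}$. Therefore
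$$2\,\mathbb EW\ge\mathbb EW+\mathsf{TV}(z,\mathsf u)\ge\mathbb E\,\mathsf{TV}(\hat z,z)\ge\frac1{2h}\cdot\frac d4\sqrt{\frac h{44d}},$$
which proves (14).

Changing one sample changes $W$ by at most $1/h$. The Efron–Stein inequality [5], [3] thus gives $\operatorname{Var}W\le1/h\le107^2(\mathbb EW)^2$. By the Paley–Zygmund inequality,
$$\mathbb P[W>\mathbb EW/2]\ge\frac1{4(1+107^2)} .$$
If $c_0$ is below this constant, then $x\ge\mathbb EW/2$, so $hx^2\ge d/214^2$. Averaging the two bounds and decreasing $c_0$ completes the proof. $\blacksquare$

### Proof of Lemma 6

Take $c_1$ sufficiently small throughout. By Markov's inequality, $H\le2(1+kp)$ with probability at least $\frac12$. So there is $h\le2(1+kp)$ such that the audit probability given $H=h$ is at most $2\beta$.

Given $H=h$, Lemma 1(a) shows that $\hat y(0)<\lambda+\xi$ with probability at least $\frac14$. We can therefore also fix the count of state $0$ and the total count $h'$ of $J$ so that $\hat y(0)<\lambda+\xi$ and the conditional audit probability is at most $8\beta<1$. By (4), $h'\ge h/2>0$.

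Under this conditioning, the counts in $J$ have law $\mathsf{Multi}(h',y_J)$. By (4), the receiver audits whenever $\mathsf{TV}(\hat y_J,\mathsf u)>2\Gamma\xi$. Lemma 5 gives
$$2(1+kp)\ge h'\ge c_0\frac{d+\log(1/(8\beta))}{4\Gamma^2\xi^2}\ge c_0\frac{d+\log(1/\beta)}{8\Gamma^2\xi^2}.$$
The right side is at least $4$ for small $c_1$, so $kp$ is at least a quarter of it. $\blacksquare$

### Proof of Theorem 2

Proposition 1 gives the upper bounds. By Lemma 3, it suffices to prove the lower bounds for $G^\star$. Take $\epsilon_0$ sufficiently small.

Suppose $IR_k(\pi)\ge V/2-\epsilon$. Apply Lemma 6 to the signal from Lemma 4(a), with $\xi=64\lambda\epsilon$ and $\beta=192\epsilon$. Since $p_s\le1/\ell$,
$$k\ge c_1\ell\,\frac{d+\log(1/(192\epsilon))}{(64\,\Gamma\lambda\epsilon)^2}.$$

Suppose instead that $R_k(1,x)\ge V-\epsilon$. Lemma 4(b) and Lemma 6, with $\xi=\epsilon$ and $\beta=3\epsilon$, give
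$$k\ge c_1\frac{d+\log(1/(3\epsilon))}{(\Gamma\epsilon)^2}.$$

Substituting $\ell\ge\sigma/16$, $d\ge(\log M)/256$, $\lambda=2\mu_0$ and $\Gamma=64\gamma$ proves both lower bounds. $\blacksquare$
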